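# Recovering PCA from Element-wise Samples with Unknown Sampling Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Element-wise sampling recovers the principal components of a matrix from a few entries drawn according to their magnitudes, but it divides each drawn entry by its sampling probability. We ask what can be recovered when these probabilities are unknown. It turns out to be enough to know that larger entries are at least as likely to be drawn as smaller ones. For every matrix and every such rule, a near-linear time algorithm learns the rescaling from the few entries that are drawn twice. It matches the matrix-Bernstein sample size for known probabilities within a constant factor, which tends to one at high accuracy. When $G$ groups of entries follow different unknown rules, we determine the sample complexity up to one logarithm. In contrast, knowing every probability within a factor $1\pm\kappa$, without monotonicity, leaves a relative error of order $\kappa$ on $n\times n$ matrices until there are about $n^{3/2}$ samples.

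## 1 Introduction

Kundu, Drineas and Magdon-Ismail (2015) recover the PCA of a matrix $A\in\mathbb R^{m\times n}$ from entries drawn independently, with replacement, from the hybrid-$(\ell_1,\ell_2)$ distribution

$$
p_{ij}=\alpha\frac{|A_{ij}|}{\|A\|_1}+(1-\alpha)\frac{A_{ij}^2}{\|A\|_F^2}. \tag{1}
$$

One of their motivations is that such samples arise naturally, because people report strong opinions more often than weak ones. In that setting, however, the analyst does not choose the distribution. She does not know $\alpha$ or the two norms, and she has no reason to trust the formula (1). She can therefore not rescale the sample. What she can reasonably assume is that the probability of an entry grows with its magnitude.

> **Problem: sketching with unknown probabilities.** Given independent draws $(i,j,A_{ij})$ from an unknown distribution that is monotone in $|A_{ij}|$, find a sparse $\hat A$ with $\|A-\hat A\|_2\le\epsilon$. How many more draws are needed than when the distribution is known?

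We show that almost no more are needed, with no assumption on the rank, coherence or range of entries of $A$.

### 1.1 Notation

A *cell* is a position $u=(i,j)$ with $A_u\ne0$, and $E_u$ is the corresponding matrix unit. A *line* is a row or a column. A *draw* returns $(u,A_u)$ with probability $p_u$. We assume $p_u>0$ on cells, and draws of zero entries contribute nothing. For a set $W$ we write $p(W)=\sum_{u\in W}p_u$, and likewise for other quantities. The norm $\|A\|_1$ is entry-wise.

The distribution $p$ is **$G$-monotone** if the cells are split into at most $G$ groups such that

- the group of a cell can be read off from $(u,A_u)$, and
- within a group, $|A_u|\le|A_v|$ implies $p_u\le p_v$.

Every distribution (1) is $1$-monotone. Separate rules for positive and negative entries give $G=2$, and a separate rule for each row gives $G=m$. We order each group by $|A_u|$, breaking ties by position. An *interval* is a set of consecutive cells of one group.

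Fix $\delta\in(0,1/2]$ and put

$$
N=mn,\qquad L=\ln\frac{6N^2}{\delta},\qquad
\rho^2=\max_{\text{lines }\ell}\ \sum_{\text{cells }u\in\ell}\frac{A_u^2}{p_u},\qquad
\gamma=\max_{\text{cells }u}\frac{|A_u|}{p_u}.
$$

Then $2\le L\le4\ln((m+n)/\delta)$. The letters $c,C$ denote absolute constants. We often use *Schur's bound*: the spectral norm is at most the largest absolute line sum.

### 1.2 Prior work

With known probabilities, the standard sketch from draws $u_1,\dots,u_s$ is

$$
\tilde A=\frac1s\sum_r \frac{A_{u_r}}{p_{u_r}}E_{u_r}.
$$

It has error at most $\epsilon$ with probability $1-\delta$ once

$$
s\ \ge\ s^*(\epsilon)=\frac{2}{\epsilon^2}\Big(\rho^2+\frac{2\gamma\epsilon}{3}\Big)\ln\frac{m+n}{\delta}. \tag{2}
$$

This is a slightly simplified form of Theorem 1 of Kundu et al., who have $\rho^2-\sigma_{\min}^2(A)$ and $\gamma+\|A\|_2$ in place of $\rho^2$ and $2\gamma$. Such sketches go back to Achlioptas and McSherry (2007). Other distributions and sharper analyses appear in Drineas and Zouzias (2011), Achlioptas, Karnin and Liberty (2013), Braverman et al. (2021), and Zhou and Zhu (2026). All these sketches use the exact probabilities.

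Unknown probabilities have been studied in matrix completion. Ma and Chen (2019) estimate them under a nuclear-norm assumption. Closest to our question, Bhattacharya and Chatterjee (2022) let the probability be an unknown function of the entry. They prove consistency in mean squared error for bounded matrices of bounded rank, with a constant fraction of the entries revealed. We treat arbitrary matrices in spectral norm from far fewer entries, but we need sampling with replacement. Section 1.3.1 shows why.

Learning probabilities from repeats is the classical capture–recapture idea, and Huggins (1989) and Alho (1990) use it with parametric covariate models. Beretta and Tětek (2022) use repeats to estimate a sum under proportional sampling. Our estimate of $p$ is a one-sided confidence band for a monotone function, in the spirit of Dümbgen (2003). The new step is to control its effect on the spectral norm using only $\rho$ and $\gamma$.

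Eden et al. (2023) estimate a sum of $N$ numbers when the probabilities are known within $1\pm\kappa$. For nearly uniform sampling they reach bias $\kappa^d$ from $d$-fold repeats with order $N^{1-1/d}$ draws, and they show that the resulting steps are unavoidable. Our Theorem 4 is a matrix counterpart. It combines their use of repeats with the Chebyshev and moment-matching method of Wu and Yang (2019).

### 1.3 Our Contributions

- We give an algorithm that knows only the groups and needs $O(\sqrt G\,s^*(\epsilon))$ draws. When $G\gamma\epsilon/\rho^2\to0$, it needs only $(1+o(1))s^*(\epsilon)$ draws (Theorem 1).
- A trimmed version has no dependence on $\gamma$. It handles pure $\ell_2$ sampling without a truncation threshold (Theorem 2).
- For $n\times n$ matrices with nonzero entries in $[1,2]$ and probabilities $\Omega(n^{-2})$, error $\epsilon n$ costs $n/\epsilon^2+n\sqrt G/\epsilon^{3/2}$ draws, up to one logarithm. The lower bound holds for every algorithm (Theorem 3).
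- Approximate values of the probabilities cannot replace monotonicity. If they are known within $1\pm\kappa$, the optimal error falls in steps at $n^{3/2},n^{5/3},n^{7/4},\dots$ draws. We find the height of each step within a factor $1+2\kappa$ (Theorem 4).

#### 1.3.1 A Motivating Example for Using Repeated Draws

Suppose first that there are no repeats: each entry is revealed independently with probability $a|A_u|+bA_u^2$, where $a,b$ are unknown. Let $A=\operatorname{diag}(J,2H)$ with blocks of order $n/2$. Here $J$ is all ones and $H$ has independent Bernoulli$(\pi)$ entries. Compare

$$
(\pi,a,b)=(\tfrac35,\tfrac13,0)\qquad\text{and}\qquad(\pi,a,b)=(\tfrac25,\tfrac16,\tfrac16).
$$

In both cases each position of the first block shows a $1$ with probability $1/3$, and each position of the second shows a $2$ with probability $2/5$. The observations therefore have the same law.

However, $\|J\|_2=n/2$ and $\|2H\|_2=(\pi+o(1))n$ with high probability. So the top singular vector lives on the second block in the first case, and on the first block in the second case. It cannot be recovered, although about a third or more of the cells are visible.

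With replacement the two cases differ, because a drawn $2$ is $3/2$ times as likely to recur in the second. A sample of size $s$ contains order $s^2/n^2$ repeats. Repeats thus begin at $s\approx n$, just where sketching begins to work.

## 2 Main Result

**Algorithm 1: Sketching by mark and recapture**

1. **Input:** $2t+s$ draws, and $m,n,\delta$.
2. **Mark.** Let $M$ be the set of cells seen in the first $t$ draws.
3. **Recapture.** For $W\subseteq M$, let $Y(W)$ count the next $t$ draws that fall in $W$.
4. **Calibrate.** A *window* of a cell $u\notin M$ consists of the first $2^k$ marked cells after $u$ in its group, for any $k\ge0$ for which there are that many. Define
$$
\hat p_u=\min_{\text{windows }W\text{ of }u}\frac{\big(\sqrt{Y(W)}+\sqrt L\big)^2}{t\,|W|}.
$$
Put $\hat p_u=\infty$ if $u$ is marked or has no window.
5. **Output.** With $u_1,\dots,u_s$ the last $s$ draws, return
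$$
\hat A=\sum_{u\in M}A_uE_u+\frac1s\sum_{r=1}^s\frac{A_{u_r}}{\hat p_{u_r}}E_{u_r}.
$$

We need $\hat p_u$ only at the last $s$ draws. Sorting and prefix sums give running time $O((s+t)\log 2t)$, and $\hat A$ has at most $s+t$ nonzero entries.

**Theorem 1.** *Let $A$ be any matrix and let $p$ be $G$-monotone. Put*

$$
\beta(t)=C\min\Big\{\Big(\frac{G\rho^2\gamma L^2}{t^2}\Big)^{1/3},\ \ G^{1/4}\rho\sqrt{\frac Lt}\Big\}.
$$

*(a) If $s\ge s^*(\epsilon)$, then $\|\hat A-A\|_2\le\epsilon+\beta(t)$ with probability at least $1-2\delta$.*

*(b) Suppose step 5 and the standard sketch $\tilde A$ both use a Poisson$(s)$ number of draws, still normalized by $1/s$. With probability at least $1-\delta$ over the first $2t$ draws,*

$$
\mathbb E\big[\|\hat A-A\|_2\ \big|\ \text{first }2t\text{ draws}\big]\ \le\ \mathbb E\|\tilde A-A\|_2+\beta(t).
$$

The second bound in $\beta$ shows that $O(\sqrt G\,s^*(\epsilon))$ draws always give error $\epsilon$. For the leading constant, suppose that $\tau=(G\gamma\epsilon/\rho^2)^{1/5}\le1/2$. The first bound gives $\beta(t)\le\tau\epsilon$ with $t=O(\tau\rho^2L/\epsilon^2)$. Taking $s=s^*((1-\tau)\epsilon)$, we reach error $\epsilon$ with

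$$
s+2t=(1+O(\tau))\,s^*(\epsilon)
$$

draws, up to rounding. For a dense $n\times n$ matrix with entries of order one and comparable probabilities, $\tau$ has order $(G\epsilon/n)^{1/5}$.

Part (b) does not depend on Bernstein's inequality. Any bound on the expected error of the Poissonized standard sketch, including a logarithm-free one, transfers with constant one and additive term $\beta(t)$.

### 2.1 Proof of Theorem 1

We use two standard inequalities.

**Lemma 1.** *Let $|z_u|\le b$ for all cells, and let $\sum_{u\in\ell}p_uz_u^2\le\rho^2$ for all lines $\ell$. Then $\frac1s\sum_rz_{u_r}E_{u_r}$ is within $\epsilon$ of its mean in spectral norm, except with probability*

$$
(m+n)\exp\Big(\frac{-s\epsilon^2/2}{\rho^2+2b\epsilon/3}\Big).
$$

This is the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). The centered summands have norm at most $2b$, and their second moments are dominated by diagonal matrices with entries at most $\rho^2$.

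**Lemma 2.** *Let $Y$ be a sum of independent $[0,1]$-valued variables with $\mathbb EY=\mu$. Each of the events $\sqrt Y>\sqrt\mu+\sqrt L$ and $\sqrt Y<\sqrt\mu-\sqrt L$ has probability at most $e^{-L}$.*

This is Chernoff's bound, whose exponent $y\ln(y/\mu)-y+\mu$ is at least $(\sqrt y-\sqrt\mu)^2$.

Put $\lambda_u=tp_u$. Let $\eta_u=1-p_u/\hat p_u$ for unmarked cells and $\eta_u=0$ for marked cells. Given the first $2t$ draws, $\hat A$ has mean $A-B$, where $B_u=\eta_uA_u$. Some $\eta_u$ can be as large as $1$. The next lemma limits how often this happens.

**Lemma 3.** *With probability at least $1-\delta$, we have $\hat p_u\ge p_u$ for all cells, and*

$$
\sum_{u:\ \eta_u>x}\lambda_u^2\le\frac{Q}{x^3}\quad\text{for all }x\in(0,1],\qquad\text{where }Q=CGL^2. \tag{3}
$$

*Proof.* Put $\omega_u=(1-e^{-\lambda_u})^2$.

*Exceptional cells.* Let $h=2^{-k}$ with $k\ge0$. Split each group into *bins* according to the value of $\lfloor(\ln\lambda_u)/h\rfloor$. By monotonicity, bins are intervals. Let $I_u$ consist of $u$ and all later cells in its bin, and define the non-random set

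$$
S_h=\{u:\ \lambda_u\le L,\ \ \omega(I_u)<23L/h^2\}.
$$

In each bin, the cells with $\omega(I_u)<23L/h^2$ form a final segment, whose $\omega$-mass is less than $23L/h^2$. The cells with $\lambda_u<N^{-1/2}$ have total $\omega$-mass at most $1$. The cells with $N^{-1/2}\le\lambda_u\le L$ meet at most

$$
G\big(2+\ln(L\sqrt N)/h\big)\le 2GL/h
$$

bins. Hence $\omega(S_h)\le47GL^2/h^3$.

*Four events.* A set $T$ of cells is entirely unmarked with probability $(1-p(T))^t\le e^{-\lambda(T)}$. Expanding the product therefore gives, for any $a_u,b_u\ge0$,

$$
\mathbb E\prod_u\big(a_u+b_u\mathbf 1[u\notin M]\big)\le\prod_u\big(a_u+b_ue^{-\lambda_u}\big). \tag{4}
$$

We claim that the following hold together with probability at least $1-\delta$.

1. Every cell with $\lambda_u>L$ is marked.
2. Every interval $I$ satisfies $\lambda(I\cap M)\ge\omega(I)-L$.
3. Every window $W$ satisfies $|\sqrt{Y(W)}-\sqrt{\lambda(W)}|\le\sqrt L$.
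4. For every $h=2^{-k}$, we have $\sum_{u\in S_h\setminus M}\lambda_u^2\le4\omega(S_h)+2L(L+k)$.

Event 1 fails with probability at most $Ne^{-L}$.

For event 2, apply (4) with $a_u=e^{-\lambda_u}$ and $b_u=1-e^{-\lambda_u}$. This gives

$$
\mathbb Ee^{-\lambda(I\cap M)}\le\prod_{u\in I}(1-\omega_u)\le e^{-\omega(I)}.
$$

By Markov's inequality, each of the at most $N^2$ intervals fails with probability at most $e^{-L}$.

Given $M$, there are at most $N^2$ windows. By Lemma 2, event 3 fails with probability at most $2N^2e^{-L}$.

For event 4, let $\lambda\le L$, so that $\lambda^2/(2L)\le\lambda/2$. Then

$$
e^{-\lambda}\big(e^{\lambda^2/(2L)}-1\big)\le\frac{\lambda^2e^{-\lambda/2}}{2L}\le\frac{4(1-e^{-\lambda})^2}{2L},
$$

where the last step uses $\lambda/(1-e^{-\lambda})\le1+\lambda\le2e^{\lambda/4}$. By (4),

$$
\mathbb E\exp\Big(\frac1{2L}\sum_{u\in S_h\setminus M}\lambda_u^2\Big)\le\exp\Big(\frac{4\omega(S_h)}{2L}\Big).
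$$

So level $k$ fails with probability at most $e^{-L-k}$. All the failure probabilities sum to at most $6N^2e^{-L}=\delta$.

*Consequences.* Assume the four events. Every window $W$ of $u$ lies after $u$, so

$$
\big(\sqrt{Y(W)}+\sqrt L\big)^2\ge\lambda(W)\ge|W|\lambda_u.
$$

Thus $\hat p_u\ge p_u$.

Now let $u$ be unmarked and outside $S_h$. Events 1 and 2 give $\lambda(I_u\cap M)\ge22L/h^2$. The largest window $W$ of $u$ inside $I_u$ contains at least half of the cells of $I_u\cap M$. Rates within a bin differ by a factor at most $e^h\le e$, so

$$
\lambda(W)\ge\frac{22L}{2eh^2}\ge\frac{4L}{h^2}.
$$

By event 3,

$$
t\hat p_u\le\frac{\big(\sqrt{\lambda(W)}+2\sqrt L\big)^2}{|W|}\le(1+h)^2e^h\lambda_u\le e^{3h}\lambda_u .
$$

Hence $\eta_u\le3h$.

Given $x\in(0,1]$, choose $h=2^{-k}\in(x/6,x/3]$. All cells with $\eta_u>x$ lie in $S_h\setminus M$. Event 4 bounds the sum in (3) by $190GL^2/h^3\le CGL^2/x^3$. $\diamond$

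The Frobenius norm alone does not convert (3) into the bound we need. We use it on the badly calibrated cells and Schur's bound on the rest, with a cutoff that depends on the cell.

**Lemma 4.** *If $0\le\eta_u\le1$ and (3) holds, then $\|B\|_2\le\beta(t)$.*

*Proof.* Put $w_u=|A_u|/\lambda_u$, so that $w_u\le w:=\gamma/t$. Fix $\zeta>0$ and write $B=B'+B''$, where $B'$ contains the cells with $\eta_u\le\zeta w_u$.

On these cells $|B_u|\le\zeta A_u^2/\lambda_u$. Schur's bound gives $\|B'\|_2\le\zeta\rho^2/t$.

On the other cells $w_u\le\min\{w,\eta_u/\zeta\}$. Hence $B_u^2\le\lambda_u^2\,g(\eta_u)$, where $g(x)=x^2\min\{w,x/\zeta\}^2$. By (3),

$$
\|B''\|_F^2\le\int_0^1g'(x)\sum_{u:\ \eta_u>x}\lambda_u^2\,dx\le Q\int_0^1\frac{g'(x)}{x^3}\,dx .
$$

The last integrand is $4/\zeta^2$ for $x<\zeta w$ and $2w^2/x^2$ for $x>\zeta w$. The integral is therefore at most $\min\{6w/\zeta,\,4/\zeta^2\}$, and

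$$
\|B\|_2\le\frac{\zeta\rho^2}{t}+\min\Big\{\sqrt{\frac{6Q\gamma}{t\zeta}},\ \frac{2\sqrt Q}{\zeta}\Big\}.
$$

The choices $\zeta^3=Q\gamma t/\rho^4$ and $\zeta^2=t\sqrt Q/\rho^2$ give the two bounds in $\beta(t)$. $\diamond$

We now prove Theorem 1. Condition on first $2t$ draws for which the conclusion of Lemma 3 holds. Since $\hat p\ge p$, the numbers $z_u=A_u/\hat p_u$ satisfy Lemma 1 with $b=\gamma$. So $\|\hat A-(A-B)\|_2\le\epsilon$ with probability at least $1-\delta$, and Lemma 4 gives (a).

For (b), build both sketches from the same Poisson sample. The entries of $\tilde A-A$ are independent and centered, and

$$
\hat A-(A-B)=R\circ(\tilde A-A),\qquad R_u=p_u/\hat p_u\in[0,1],
$$

where $\circ$ is the entry-wise product. The function $R\mapsto\mathbb E\|R\circ(\tilde A-A)\|_2$ is convex, so it is maximized at a zero-one matrix. For such $R$, the matrix $R\circ(\tilde A-A)$ is a conditional expectation of $\tilde A-A$. Jensen's inequality and Lemma 4 give (b). $\diamond$

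## 3 Sketching without $\ell_1$ Regularization

The $\ell_1$ part of (1) keeps $\gamma$ small. An unknown rule may have no such part, and without the norms we cannot set the usual truncation threshold. We trim by rank instead.

**Algorithm 2: Trimmed sketch**

1. Run steps 1–4 of Algorithm 1 with $t=s$.
2. Among the last $s$ draws, discard each one whose value $|A_{u_r}|/\hat p_{u_r}$ is among the $\lceil4L\rceil$ largest in its row or in its column. Break ties by time.
3. Return the matrix $\hat A$ of step 5 with the discarded terms omitted.

Truncation and trimming are standard ways to obtain variance-only bounds (Minsker, 2018; Lugosi and Mendelson, 2021). Splitting a matrix into a row-sparse and a column-sparse part, as we do below, also appears in Le, Levina and Vershynin (2017).

**Theorem 2.** *For every $A$ and every $G$-monotone $p$, Algorithm 2 satisfies*

$$
\|\hat A-A\|_2\le CG^{1/4}\rho\sqrt{L/s}
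$$

*with probability at least $1-2\delta$.*

*Proof.* Condition on the conclusion of Lemma 3, and put $z_u=A_u/\hat p_u$ and $b=\rho\sqrt{s/L}$. Call a cell or draw *large* if $|z_u|>b$, and *small* otherwise. Recall that $\sum_{u\in\ell}p_uz_u^2\le\rho^2$ on every line.

In a fixed line, the number of large draws has mean at most $s\rho^2/b^2=L$. So does the sum of $z_{u_r}^2/b^2$ over the small draws. By Lemmas 1 and 2, the following hold except with probability $3(m+n)e^{-L}\le\delta$.

- Every line has at most $4L$ large draws, so all large draws are discarded.
- In every line, the sum of $z_{u_r}^2$ over the small draws is at most $4s\rho^2$.
- The matrix $\frac1s\sum_{r\text{ small}}z_{u_r}E_{u_r}$ is within $3\rho\sqrt{L/s}$ of its mean.

Omitting the large cells changes the mean by a matrix with absolute line sums at most $\rho^2/b=\rho\sqrt{L/s}$.

It remains to bound the discarded small draws. Those discarded by the row rule number at most $\lceil4L\rceil$ per row. Summing over them, for unit vectors $x,y$,

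$$
\frac1s\sum_r|z_{u_r}x_{i_r}y_{j_r}|\le\frac1s\Big(\sum_rx_{i_r}^2\Big)^{1/2}\Big(\sum_rz_{u_r}^2y_{j_r}^2\Big)^{1/2}\le2\rho\sqrt{\lceil4L\rceil/s}.
$$

The remaining discarded draws satisfy the transposed bound. Adding these terms and $\|B\|_2\le\beta(s)$ completes the proof. $\diamond$

Under (1) with $0\le\alpha<1$, we have $\rho^2\le\max(m,n)\|A\|_F^2/(1-\alpha)$. So $O(\max(m,n)L/((1-\alpha)\epsilon^2))$ draws give error $\epsilon\|A\|_F$, and the algorithm uses neither $\alpha$ nor $\epsilon$ nor any norm of $A$.

## 4 Approximation of PCA

Let $\hat A$ be the output of either algorithm and put $\Delta=\|\hat A-A\|_2$. Let $V$ and $\hat V$ contain the top $k$ right singular vectors of $A$ and $\hat A$, and let $A_k=AVV^T$. The usual perturbation argument applies.

**Corollary 1.** *We have*

$$
\|A-A\hat V\hat V^T\|_2\le\|A-A_k\|_2+2\Delta,\qquad
\|A-A\hat V\hat V^T\|_F^2\le\|A-A_k\|_F^2+4\sqrt k\,\Delta\|A_k\|_F .
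$$

*Proof.* The first left side is at most $\sigma_{k+1}(\hat A)+\Delta\le\sigma_{k+1}(A)+2\Delta$. For the second, $\|\hat A\hat V\|_F\ge\|\hat AV\|_F$ gives $\|A_k\|_F-\|A\hat V\|_F\le2\sqrt k\Delta$. Multiply by $\|A_k\|_F+\|A\hat V\|_F\le2\|A_k\|_F$ and use Pythagoras. $\diamond$

## 5 Limits of Recovery

### 5.1 Design of the Hard Instances

All our hard instances are $n\times n$ and share one design. Hidden signs $z\in\{\pm1\}^D$ are uniform. Given $z$, the positions receive independent multipliers $x_u\ge0$, and the law of each depends on at most one sign. We set

$$
A_u=a_u\mathbf 1[x_u>0],\qquad p_u=\frac{x_u}{\sum_vx_v},
$$

where the values $a_u\in[1,2]$ are fixed in advance.

We reveal independent counts $X_u\sim\text{Poisson}(\lambda x_u)$. Listing each cell $X_u$ times in random order gives a Poisson number of independent draws from $p$. We can thus run an $s$-draw algorithm whenever $\sum_uX_u\ge s$.

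Let $P_u^\pm$ be the law of $X_u$ given its sign. Conditional independence and the bound $\mathrm{KL}\le\chi^2$ control the mutual information:

$$
I(z;X)\le\sum_uI(z;X_u)\le\sum_u\sum_{k\ge0}\frac{(P_u^+(k)-P_u^-(k))^2}{P_u^+(k)+P_u^-(k)}. \tag{5}
$$

Let $y$ and $\hat y$ be the vectors of column means of $A$ and $\hat A$. Testing against the all-ones vector, and using that each entry has conditional variance at most $1$, gives

$$
\|\hat A-A\|_2\ge\sqrt n\,\|\hat y-y\|_2,\qquad\mathbb E\big\|y-\mathbb E[y\mid z]\big\|_2^2\le1. \tag{6}
$$

We also need a form of Fano's inequality.

**Lemma 5.** *Let $\hat z\in\mathbb R^D$ be computed from data $X$ and independent randomness. For $0<\tau<1$,*

$$
\mathbb P\big[\|\hat z-z\|_2^2\le(1-\tau)D\big]\le\frac{2(I(z;X)+\ln2)}{\tau D}.
$$

*Proof.* For a fixed $\hat z$, the event forces $\hat z\neq0$ and

$$
\langle\hat z,z\rangle\ge\tfrac12\big(\tau D+\|\hat z\|_2^2\big)\ge\sqrt{\tau D}\,\|\hat z\|_2.
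$$

By Hoeffding's inequality it has probability at most $e^{-\tau D/2}$ when $z$ and $\hat z$ are independent. If its true probability is $P$, data processing gives $I(z;X)\ge P\tau D/2-\ln2$. $\diamond$

### 5.2 Optimality of the Sample Size

Let $\mathcal F(n,G)$ consist of the following instances. The matrix is $n\times n$ with entries in $\{0\}\cup[1,2]$. The distribution is $G$-monotone, with given sets of columns as groups, and $p_u\ge1/(3n^2)$ on every cell.

**Theorem 3.** *Let $0<\epsilon\le c$, $n\ge\epsilon^{-2}$ and $1\le G\le\epsilon n$. The number of draws needed to guarantee $\|\hat A-A\|_2\le\epsilon n$ with probability $2/3$ on $\mathcal F(n,G)$ lies between $cS$ and $CS\ln n$, where*

$$
S=\frac n{\epsilon^2}+\frac{n\sqrt G}{\epsilon^{3/2}}.
$$

*Proof.* On this class $\rho^2\le12n^3$ and $\gamma\le6n^2$, so Theorem 1(a) gives the upper bound.

For the lower bound, suppose an algorithm succeeds with $s$ draws. Put $K=\lfloor1/(400\epsilon)\rfloor$ and $\lambda=400s/n^2$. Let $c_1$ be a small constant. We rule out $s\le c_1nK^2$ with one construction and $s\le c_1n\sqrt G K^{3/2}$ with another. In both cases $\lambda\le1$, because $K^2\le n$ and $GK\le n$.

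*First construction.* Take $D=n$ blocks, each a single column, and $a_u=1$. In column $j$, let $x_u$ be Bernoulli with mean $\frac12+\frac{z_j}{13K}$. Each position contributes $O(\lambda/K^2)$ to (5). Hence

$$
I(z;X)=O(s/K^2)=O(c_1D).
$$

*Second construction.* Take $D=GK$ blocks of $\lfloor n/D\rfloor$ columns each, and set the leftover columns to zero. Each group has $K$ blocks, at levels $l=1,\dots,K$. In a block $b$ at level $l$, put

$$
a_u=1+\frac lK,\qquad r_b=1+\frac{l+z_b/2}{K}\in[1,\tfrac52].
$$

Let $x_u=r_b$ with probability $1/r_b$, and $x_u=0$ otherwise. The rates $r_b$ are nondecreasing in $l$ for every $z$, so $p$ is $G$-monotone. Also $p_u\ge1/(3n^2)$ on cells.

At rate $r$, the count has law $P_r(k)=\lambda^kr^{k-1}e^{-\lambda r}/k!$ for $k\ge1$. For all $k\ge0$ we have $P_r(k)\ge e^{-3}\lambda^k/k!$. Moreover,

$$
|\partial_rP_r(1)|\le\lambda^2,\qquad|\partial_rP_r(k)|\le\frac{k(3\lambda)^k}{k!}\quad(k\ge2),
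$$

and summing these gives $|\partial_rP_r(0)|=O(\lambda^2)$. The two possible rates differ by $1/K$, so each position contributes $O(\lambda^2/K^2)$ to (5). Hence

$$
I(z;X)=O\big(s^2/(n^2K^2)\big)=O(c_1^2D).
$$

*Decoding.* In either construction, Chebyshev's inequality shows that $\sum_ux_u\ge n^2/4$ and $\sum_uX_u\ge s$ with probability at least $0.97$. By (6), $\|y-\mathbb E[y\mid z]\|_2\le10\le10\epsilon\sqrt n$ with probability at least $0.99$. So with probability above $1/2$ the algorithm yields

$$
\|\hat y-\mathbb E[y\mid z]\|_2\le11\epsilon\sqrt n .
$$

On block $b$, the value $\mathbb E[y_j\mid z]$ is a known affine function of $z_b$ whose slope has magnitude at least $1/(13K)$. Average $\hat y$ over the block and invert this function to define $\hat z_b$. Blocks have at least $n/(2D)$ columns, so

$$
\|\hat z-z\|_2^2\le(13K)^2\cdot121\epsilon^2n\cdot\frac{2D}n\le\frac D2 .
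$$

For small $c_1$ and $c$, this contradicts Lemma 5 with $\tau=1/2$, since $D\ge K$ is large. $\diamond$

Thus, up to a logarithm, about $1/\epsilon$ different unknown rules can be learned at no extra cost. For fixed $\epsilon$, a separate unknown rule in every column costs about $n^{3/2}$ draws.

### 5.3 Approximately Known Probabilities

We now replace monotonicity by numerical information. Fix $\alpha\in[0,1)$ and $\kappa\in(0,1)$, and let $q$ be the hybrid distribution (1) of a nonzero $n\times n$ matrix $A$. The algorithm is told $\alpha$, $\kappa$, $\|A\|_1$ and $\|A\|_F$. The draws come from an arbitrary distribution $p$ with $|p_u-q_u|\le\kappa q_u$ at every position. Define

$$
R_n(s)=\inf_{\text{algorithms}}\ \sup_{A,p}\ \frac{\mathbb E\|\hat A-A\|_2}{\|A\|_F}.
$$

Let $T_d$ be the Chebyshev polynomial of degree $d$.

**Theorem 4.** *Let $d\ge1$ and $s=\lceil n^\theta\rceil$, where $2-\frac1d<\theta<2-\frac1{d+1}$. Then*

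$$
\frac1{(1+2\kappa)\,T_d(1/\kappa)}\le\liminf_{n\to\infty}R_n(s)\le\limsup_{n\to\infty}R_n(s)\le\frac1{T_d(1/\kappa)} .
$$

In particular, the error stays bounded away from zero for every $\theta<2$. If $p$ is also $1$-monotone, Theorem 2 makes the error tend to zero in probability for every $\theta>1$. The steps occur at $n^{2-1/d}$, later than the steps $n^{2-2/d}$ that Eden et al. find for a single sum of $n^2$ numbers.

*Proof.* Implied constants may depend on any of the fixed parameters, but not on $n$, $A$ or $p$.

*Upper bound.* Normalize $\|A\|_F=1$. Use a Poisson$(s/2)$ number of the draws, and return zero if this number exceeds $s$. This adds $o(1)$ to the risk. We may thus assume independent counts $X_u\sim\text{Poisson}(\ell_ux_u)$, where $\ell_u=sq_u/2$ and $x_u=p_u/q_u$. Write

$$
F(x)=1-\frac{T_d((1-x)/\kappa)}{T_d(1/\kappa)}=\sum_{k=1}^df_kx^k .
$$

Fix $\tau>0$. Put $\hat A_u=0$ if $|A_u|<\tau/n$, and otherwise

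$$
\hat A_u=A_u\sum_{k=1}^df_k\frac{(X_u)_k}{\ell_u^k},
$$

where $(X)_k$ is the falling factorial. This vanishes on unseen cells, so it can be computed.

On retained cells $\mathbb E\hat A_u=A_uF(x_u)$, and $|F(x_u)-1|\le1/T_d(1/\kappa)$. Hence

$$
\|\mathbb E\hat A-A\|_F\le\frac1{T_d(1/\kappa)}+\tau .
$$

Let $Z=\hat A-\mathbb E\hat A$ and fix an integer $r\ge2$. If $\ell_u\ge1$, each factor $(X_u-i)/\ell_u$ with $i<d$ equals $x_u+O(\ell_u^{-1/2})$ in every fixed moment norm. If $\ell_u<1$, then $\mathbb E[((X_u)_k)^r]=O(\ell_u^k)$. With Hölder's inequality, these give

$$
\mathbb EZ_u^2=O\big(A_u^2(\ell_u^{-1}+\ell_u^{-d})\big),\qquad
(\mathbb E|Z_u|^r)^{1/r}=O\big(|A_u|(\ell_u^{-1/2}+\ell_u^{-d})\big).
$$

Put $a=d\theta-2d+1\in(0,1/2)$. Retained cells satisfy $\ell_u\ge(1-\alpha)sA_u^2/2$ and $|A_u|\ge\tau/n$. So the largest line sum $v$ of the variances is $O(n^{2d-1}/s^d)=O(n^{-a})$, and $(\mathbb E|Z_u|^r)^{1/r}=O(n^{-a})$. Taking $r\ge4/a$ and bounding the maximum by the sum of $r$-th powers gives $(\mathbb E\max_uZ_u^2)^{1/2}=O(n^{-a/2})$.

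For independent centered entries, Tropp (2016, Theorem I) gives

$$
\mathbb E\|Z\|_2\le C\Big(\sqrt{v\ln n}+(\mathbb E\max_uZ_u^2)^{1/2}\ln n\Big).
$$

This tends to zero. Letting $\tau\to0$ proves the upper bound.

*Lower bound.* Fix $0<\kappa'<\kappa$ and put

$$
\xi=\frac1{T_d(1/\kappa')},\qquad g=\frac{T_{d-1}(1/\kappa')}{T_d(1/\kappa')}.
$$

Both are at most $\kappa'$, because $T_d(x)\ge xT_{d-1}(x)\ge x$ for $x\ge1$.

Take the nodes $r_j=1-\kappa'\cos(j\pi/d)$ for $0\le j\le d$. Let $b_j$ be the Lagrange coefficients for evaluation at zero, so that $\sum_jb_jf(r_j)=f(0)$ whenever $\deg f\le d$. The nodes are positive and increasing, so $b_j$ has sign $(-1)^j$.

Apply this identity to $T_d((1-r)/\kappa')$ and $T_{d-1}((1-r)/\kappa')$. Their values at $r_j$ are $(-1)^j$ and $(-1)^j\cos(j\pi/d)$. We obtain

$$
\xi\sum_j|b_j|=1,\qquad\xi\sum_j|b_j|r_j=1-\kappa'g .
$$

Let $\nu_+$ put mass $2\xi|b_j|$ at the nodes with even $j$, and let $\nu_-$ do so for odd $j$. Their total masses are $1\pm\xi$. Their moments of orders $1,\dots,d$ agree, and their first moment is $1-\kappa'g$.

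To each measure add mass $g$ at $1+\kappa'$, divide by $H=1+\xi+g$, and put the remaining probability at zero. The resulting laws $\mu_\pm$ have equal moments up to order $d$. Both have mean $(1+g)/H$, and their masses off zero are $(1+g\pm\xi)/H$.

Take $D=n$ and $a_u=1$, and draw the multipliers of column $j$ from $\mu_{z_j}$. In probability, both $\sum_ux_u$ and the number $N_0$ of cells equal $(1+o(1))n^2(1+g)/H$. Since $q_u=1/N_0$ on cells and $\kappa'<\kappa$, the instance is admissible with probability tending to one. As $(1+g)/H\ge1/2$, the choice $\lambda=4s/n^2$ supplies $s$ draws with probability tending to one.

Expand $e^{-\lambda x}(\lambda x)^k/k!$ in powers of $x$. The terms of order at most $d$ cancel, and all multipliers are at most $2$. Hence

$$
\sum_k|P_u^+(k)-P_u^-(k)|\le\sum_{k>d}\frac{(4\lambda)^k}{k!}=O(\lambda^{d+1}).
$$

By (5), $I(z;X)=O(n^2\lambda^{d+1})=o(n)$. The two norms given to the algorithm are determined by $N_0$, which adds at most $\ln(n^2+1)$ to the information.

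We have $\mathbb E[y_j\mid z]=(1+g+\xi z_j)/H$. Apply Lemma 5 to $\hat z_j=(H\hat y_j-1-g)/\xi$, with data $(X,N_0)$ and arbitrarily small $\tau$. Together with (6), it gives

$$
\|\hat A-A\|_2\ge(1-o(1))\frac{\xi n}H
$$

with probability tending to one. Finally, $\|A\|_F\le n$ and $H\le1+2\kappa$. Letting $\kappa'\uparrow\kappa$ completes the proof. $\diamond$

## 6 Conclusion

A magnitude-biased sample drawn with replacement contains enough information to rescale itself, at essentially the sample size needed when the probabilities are known. Without repeats, the top principal direction can be unidentifiable. Without monotonicity, vanishing error can require $n^{2-o(1)}$ draws even when every probability is known to one percent. We have not closed the logarithmic gap in Theorem 3 or the factor $1+2\kappa$ in Theorem 4.
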